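\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ML}{\mathcal{ML}}
\newcommand{\MINC}{\mathcal{MINC}}
\newcommand{\nop}{\mathord{\triangledown}}
\newcommand{\sop}{\mathord{\blacktriangledown}}
\newcommand{\inc}{\mathord{\subseteq}}
\newcommand{\nedis}{\mathbin{\overset{\bowtie}{\vee}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\occ}{occ}
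\DeclareMathOperator{\mo}{mo}
\DeclareMathOperator{\cost}{cost}

\title{The succinctness of modal logic with nonemptiness operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In lax team semantics, modal logic acquires the same expressive power whether it
is extended by inclusion atoms, by the nonemptiness operator, or by the singular
might operator. We show that, over the class of all Kripke models, each of these
three constructs is exponentially more succinct than the other two together. More
generally, we determine the cost of all translations between the seven logics
obtained by combining them: every translation that is not an inclusion of
languages has worst-case size $2^{\Theta(n)}$ or $2^{2^{\Theta(n)}}$, and a
simple criterion tells which. In particular, removing one nonemptiness operator
from the front of a formula of modal inclusion logic can increase its size doubly
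exponentially. By contrast, the nonempty disjunction can be replaced by the
nonemptiness operator at quasi-polynomial cost. Our upper bounds also show that
satisfiability for modal inclusion logic with atoms of bounded arity is
PSPACE-complete.
\end{abstract}

\section{Introduction}

Modal logic with the nonemptiness operator, $\ML(\nop)$, is evaluated on
\emph{teams}, that is, on sets $T$ of nodes of a Kripke model $K$. It adds to
basic modal logic $\ML$ the clause
\[
K,T\models\nop\varphi \iff T=\emptyset \text{ or some nonempty }
S\subseteq T \text{ satisfies } \varphi .
\]
If $\alpha$ is a formula of $\ML$, then $\nop\alpha$ says of a nonempty team that
one of its nodes satisfies $\alpha$. There are two other standard ways of saying
this. One is the \emph{inclusion atom} $\top\subseteq\alpha$ of modal inclusion
logic, $\MINC$. The other is the \emph{singular might operator}, written here as
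$\sop$, whose clause asks for a singleton $S$.

Team semantics entered modal logic through the work of V\"a\"an\"anen
\cite{vaananen}, and inclusion atoms are due to Galliani \cite{galliani}. Hella
and Stumpf \cite{hs} introduced $\ML(\nop)$ and proved that it defines the same
classes as $\MINC$: those that contain the empty teams and are closed under
unions and under team $k$-bisimulation for some $k$. Anttila, H\"aggblom and Yang
\cite{ahy} introduced $\ML(\sop)$, showed that it also defines these classes, and
axiomatised all three logics.

Less is known about the size of the translations. Hella and Stumpf showed that an
inclusion atom of arity $n$ needs $2^n$ occurrences of $\nop$, in analogy with a
result of Hella, Luosto, Sano and Virtema \cite{hlsv} on dependence atoms and
intuitionistic disjunction. L\"uck and Vilander \cite{lv} proved exponential
lower bounds for the dependence, independence, inclusion, exclusion and anonymity
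atoms in the existential fragment of propositional team logic, and polynomial
upper bounds in the presence of Boolean negation. Kontinen et al.\ \cite{kmsv}
showed that modal independence logic is exponentially more succinct than $\ML$.
All these results measure the cost of \emph{removing} atoms, and they suggest
that atoms are the more concise device.

In this paper we ask about the opposite direction: what does it cost to replace
the nonemptiness operator \emph{by} inclusion atoms? The difficulty is that the
arguments of an atom belong to $\ML$, whereas $\nop$ applies to any formula. The
translation supplied by the completeness proofs in \cite{hs,ahy} enumerates
Hintikka-formulas and has no elementary size bound. We know of no earlier lower
bound.

Our first main result is that this translation is exponential as well, so that
$\MINC$ and $\ML(\nop)$ are incomparable in succinctness. The shortest
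$\MINC$-formula equivalent to
\[
\nop\Box\bigvee_{j=1}^{m}(p_j\land\nop q_j)
\]
has size $2^m$, up to a factor polynomial in $m$. When the operator and the atoms
are used together, the two exponentials are stacked. The shortest
$\MINC$-formula equivalent to
\[
\nop\Box\Diamond(p_1\ldots p_n\subseteq q_1\ldots q_n)
\]
has size $2^{2^n\pm O(n)}$. Both lower bounds remain true if the translation may
also use dependence and independence atoms and intuitionistic disjunction.

Our second main result is a complete classification. For a nonempty set
$\Sigma\subseteq\{\inc,\nop,\sop\}$, let $\ML(\Sigma)$ be $\ML$ extended by the
constructs in $\Sigma$. These seven logics are equally expressive. We prove that
if $\Sigma\not\subseteq\Gamma$, then the worst-case size of an optimal
translation from $\ML(\Sigma)$ to $\ML(\Gamma)$ is
\begin{itemize}
\item $2^{2^{\Theta(n)}}$, if $\Sigma$ contains the inclusion atoms and also an
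operator that is missing from $\Gamma$;
\item $2^{\Theta(n)}$ otherwise.
\end{itemize}
Throughout, the semantics is the lax one, translations preserve equivalence over
all Kripke models, and the size of a formula is that of its syntax tree.

The lower bound in \cite{hs} exhibits a team in which exponentially many nodes
are indispensable. Such an argument cannot separate $\ML(\nop)$ from $\MINC$ in
our direction, since it is the formulas of $\ML(\nop)$ that always have small
satisfying subteams. We use another limitation. After a modality, a formula sees
the successors of a team but no longer knows which member each of them came from.
We arrange that a node satisfying $\Box\delta$ has all its successors among those
of a node which does not, and that a short formula cannot separate the two nodes
before it takes a modal step.

Our third result identifies two translations that are cheaper. The nonempty
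disjunction considered in \cite{hs} can be replaced by $\nop$ in size
$n^{O(\log n)}$, although its usual definition duplicates both arguments. This
differs from the case of bi-implication, whose elimination from modal logic is
exponential \cite{bks}. Moreover, formulas of $\ML(\nop,\sop)$ without modalities
translate to $\MINC$ in size $n^{O(\log n)}$. So the modality in our first example
is necessary for an exponential gap.

Finally, the normal form behind our upper bounds answers the question with which
\cite{hs} ends. Satisfiability for $\MINC$ is EXPTIME-complete \cite{hkmv}, and
we show that it is PSPACE-complete if the atoms are unary, or of any bounded
arity. Mahmood and Virtema \cite{mv} proved the corresponding drop to NP for
propositional inclusion logic and left the modal case open.

\section{Basic definitions and preliminaries}

This section fixes the logics, recalls their closure properties, and defines the
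cost of a translation.

\subsection{Syntax and team semantics}

\begin{definition}
The formulas of $\ML$, also called \emph{classical}, are built from the
\emph{literals} $p$, $\neg p$, $\top$, $\bot$ by $\land$, $\lor$, $\Diamond$ and
$\Box$. For $\Sigma\subseteq\{\inc,\nop,\sop\}$, the logic $\ML(\Sigma)$ has in
addition those of the formation rules
\[
\alpha_1\ldots\alpha_a\subseteq\beta_1\ldots\beta_a,\qquad
\nop\varphi,\qquad \sop\varphi
\]
that are named in $\Sigma$. Here $\varphi$ is any formula of $\ML(\Sigma)$, the
$\alpha_i$ and $\beta_i$ are classical, and $a\geq1$ is the \emph{arity} of the
atom. We put $\MINC=\ML(\inc)$.
\end{definition}

The letters $\alpha,\beta,\gamma$ denote classical formulas, and $\neg\alpha$ is
the negation of $\alpha$ in negation normal form. We refer to $\nop$ and $\sop$
as the \emph{operators}, and to $\Diamond$ and $\Box$ as the \emph{modalities}.
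The arguments of an atom, and their subformulas, count as subformulas.

Let $K=(W,R,V)$ be a Kripke model. For a team $T\subseteq W$, the set of
successors of its nodes is $R[T]$, and $R[x]$ abbreviates $R[\{x\}]$. We write
$T[R]S$ if $S\subseteq R[T]$ and each node of $T$ has a successor in $S$. The
model is usually left out of the notation, and $x\models\varphi$ means
$\{x\}\models\varphi$.

\begin{definition}
A team satisfies a literal if all its nodes do so in the usual sense. The
remaining clauses are
\begin{align*}
T\models\varphi\land\psi &\iff T\models\varphi\text{ and }T\models\psi,\\
T\models\varphi\lor\psi &\iff T=T_1\cup T_2\text{ with }
   T_1\models\varphi\text{ and }T_2\models\psi,\\
T\models\Diamond\varphi &\iff T[R]S\text{ for some }S\models\varphi,\\
T\models\Box\varphi &\iff R[T]\models\varphi,\\
T\models\bar\alpha\subseteq\bar\beta &\iff
   \text{each tuple of truth values taken by $\bar\alpha$ in $T$ is taken by
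   $\bar\beta$ in $T$},\\
T\models\nop\varphi &\iff T=\emptyset\text{ or some nonempty }S\subseteq T
   \text{ satisfies }\varphi,\\
T\models\sop\varphi &\iff T=\emptyset\text{ or }x\models\varphi
   \text{ for some }x\in T.
\end{align*}
Two formulas are \emph{equivalent}, $\varphi\equiv\psi$, if they are satisfied by
the same teams in all Kripke models.
\end{definition}

\subsection{Closure properties}

\begin{proposition}[\cite{hs,ahy}]\label{closure}
Let $\varphi\in\ML(\inc,\nop,\sop)$ and $\alpha\in\ML$.
\begin{enumerate}[(a)]
\item The empty team satisfies $\varphi$.
\item Any union of teams satisfying $\varphi$ satisfies $\varphi$.
\item $T\models\alpha$ if and only if $\alpha$ is true at every node of $T$ in
ordinary Kripke semantics. Consequently
$\nop\alpha\equiv\sop\alpha\equiv(\top\subseteq\alpha)$.
\end{enumerate}
\end{proposition}

On singletons, disjunction behaves classically by (a), and the operators have no
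effect:
\begin{equation}\label{single}
x\models\varphi\lor\psi\iff x\models\varphi\text{ or }x\models\psi,
\qquad
x\models\nop\varphi\iff x\models\sop\varphi\iff x\models\varphi .
\end{equation}
We will often enlarge a model by new nodes, adding only edges that start at new
nodes. This does not affect the formulas satisfied by teams of old nodes. Unless
stated otherwise, all proposition symbols are false at new nodes.

For a formula $\varphi$, write $x\sim_\varphi y$ if the nodes $x$ and $y$ satisfy
the same classical subformulas of $\varphi$. The next lemma follows directly from
the semantics.

\begin{lemma}\label{agree}
\begin{enumerate}[(a)]
\item Teams that intersect the same $\sim_\varphi$-classes agree on all classical
subformulas and all inclusion atoms of $\varphi$.
\item If $x$ and $y$ agree on all proposition symbols and on all classical
subformulas $\Diamond\alpha$ and $\Box\alpha$ of $\varphi$, then
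$x\sim_\varphi y$. The agreement on $\Diamond\alpha$ and $\Box\alpha$ holds, in
particular, if $R[x]$ and $R[y]$ intersect the same $\sim_\varphi$-classes.
\end{enumerate}
\end{lemma}

\subsection{The cost of a translation}

The \emph{size} $|\varphi|$ is the number of vertices in the syntax tree of
$\varphi$, including those inside atoms. We write $\occ(\varphi)$ for the number
of occurrences of operators in $\varphi$, and $\mo(\varphi)$ for the number of
occurrences of modalities, again including those inside atoms.

\begin{definition}
For nonempty $\Sigma,\Gamma\subseteq\{\inc,\nop,\sop\}$, let
$\cost_{\Sigma,\Gamma}(n)$ be the least $s$ such that every formula of
$\ML(\Sigma)$ of size at most $n$ is equivalent to a formula of $\ML(\Gamma)$ of
size at most $s$.
\end{definition}

\section{Upper bounds for the translations}\label{upper}

We first move all operators in front of classical formulas. Normal forms of this
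shape are familiar from modal team logic, where they are used to eliminate
splitting and modalities; see L\"uck \cite{lueck}. What matters here is the
number and size of the disjuncts.

A \emph{condition} is a pair $(\alpha,B)$, where $\alpha$ is classical and $B$ is
a finite set of classical formulas. A team \emph{fulfils} $(\alpha,B)$ if all its
nodes satisfy $\alpha$ and each $\beta\in B$ is satisfied by at least one of its
nodes. We write $\alpha\land B$ for $\{\alpha\land\beta\mid\beta\in B\}$ and
$\Diamond B$ for $\{\Diamond\beta\mid\beta\in B\}$.

\begin{definition}\label{conditions}
For $\varphi\in\ML(\nop,\sop)$, the set $\cC(\varphi)$ consists of the conditions
in the following table, where $(\alpha,B)$ ranges over $\cC(\psi)$ and
$(\alpha',B')$ over $\cC(\psi')$.
\[
\begin{array}{l|l}
\varphi & \text{members of }\cC(\varphi)\\ \hline
\text{a literal} & (\varphi,\emptyset)\\
\psi\land\psi' & (\alpha\land\alpha',\ B\cup B')\\
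\psi\lor\psi' & (\alpha\lor\alpha',\ (\alpha\land B)\cup(\alpha'\land B'))\\
\Diamond\psi & (\Diamond\alpha,\ \Diamond(\alpha\land B))\\
\Box\psi & (\Box\alpha,\ \Diamond B)\\
\nop\psi & (\bot,\emptyset)\text{ and }(\top,\ \{\alpha\}\cup(\alpha\land B))\\
\sop\psi & (\bot,\emptyset)\text{ and }(\top,\ \{\alpha\land\bigwedge B\})
\end{array}
\]
\end{definition}

\begin{lemma}\label{cond}
Let $\varphi\in\ML(\nop,\sop)$, $n=|\varphi|$ and $k=\occ(\varphi)$.
\begin{enumerate}[(a)]
\item A team satisfies $\varphi$ if and only if it fulfils a condition in
$\cC(\varphi)$.
\item $\cC(\varphi)$ has at most $2^k$ members. In each member $(\alpha,B)$, the
set $B$ has at most $k$ elements, and the formulas have total size $O(n^3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use induction on $\varphi$. Let $T_\alpha$ be the set of nodes of $T$ that
satisfy $\alpha$. The cases of literals and conjunction are immediate.
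\begin{enumerate}[-]
\item Disjunction: if $T$ is the union of teams fulfilling $(\alpha,B)$ and
$(\alpha',B')$, then it fulfils the condition in the table. Conversely, if it
fulfils that condition, then $T_\alpha$ and $T_{\alpha'}$ are such teams.
\item Diamond: if $T[R]S$ and $S$ fulfils $(\alpha,B)$, then $T$ fulfils the
condition in the table. For the converse take $S=(R[T])_\alpha$.
\item Box: $R[T]$ fulfils $(\alpha,B)$ if and only if $T$ fulfils
$(\Box\alpha,\Diamond B)$.
\item Operators: the condition $(\bot,\emptyset)$ is fulfilled exactly by the
empty team. Some nonempty subteam of $T$ fulfils $(\alpha,B)$ if and only if
$T_\alpha$ is nonempty and fulfils it, which is what the second condition for
$\nop\psi$ says. A singleton fulfils $(\alpha,B)$ if and only if its node
satisfies $\alpha\land\bigwedge B$.
\end{enumerate}
(b) The numbers of conditions are at most multiplied at a binary connective. A
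modality does not increase the number, and an operator adds at most one
condition, so it at most doubles the number. Only an operator adds an element to
$B$, and it adds at most one. We always have $|\alpha|\leq n$. Hence each of the
$n$ steps in the construction of a condition adds $O((k+1)n)$ to the total size.
\end{proof}

\begin{theorem}\label{normal}
Every $\varphi\in\ML(\nop,\sop)$ with $|\varphi|=n$ and $\occ(\varphi)=k$ has
equivalent formulas of size $O(2^kn^3)$ in each of $\ML(\nop)$, $\ML(\sop)$ and
$\MINC$. In the last case, atoms of the form $\top\subseteq\beta$ suffice.
\end{theorem}

\begin{proof}
We claim that
\[
\varphi\equiv\bigvee_{(\alpha,B)\in\cC(\varphi)}
\Big(\alpha\land\bigwedge_{\beta\in B}\nop\beta\Big).
\]
A disjunct is satisfied exactly by the empty team and the teams that fulfil its
condition. By Lemma~\ref{cond}(a), a team satisfying $\varphi$ satisfies a
disjunct, and hence the disjunction. Conversely, a team satisfying the
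disjunction is a union of teams satisfying $\varphi$. The size is bounded by
Lemma~\ref{cond}(b), and each $\nop\beta$ can be rewritten by
Proposition~\ref{closure}(c).
\end{proof}

Inclusion atoms are removed by a known equivalence \cite{yang,ahy}. For
$b\in\{0,1\}^a$, let $\bar\alpha^b$ be the conjunction saying that
$\alpha_1\ldots\alpha_a$ takes the value $b$. Then
\begin{equation}\label{atom}
\bar\alpha\subseteq\bar\beta\ \equiv
\bigwedge_{b\in\{0,1\}^a}(\neg\bar\alpha^b\lor\nop\bar\beta^b),
\end{equation}
since the conjunct for $b$ says that if some node satisfies $\bar\alpha^b$, then
some node satisfies $\bar\beta^b$. One may write $\sop$ in place of $\nop$.
Applying \eqref{atom} to atoms of arity at most $a$ multiplies the size of a
formula by $O(2^a)$.

Since individual conditions are small, we also obtain a complexity bound. A
formula is \emph{satisfiable} if some nonempty team satisfies it.

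\begin{corollary}\label{pspace}
For each fixed $a\geq1$, satisfiability is PSPACE-complete for the formulas of
$\MINC$ whose atoms have arity at most $a$. The same holds for
$\ML(\inc,\nop,\sop)$.
\end{corollary}

\begin{proof}
Satisfiability for $\ML$ is PSPACE-complete \cite{ladner}, which gives hardness.
For the upper bound, apply \eqref{atom} to obtain $\varphi\in\ML(\nop,\sop)$ of
linear size. Guess a condition $(\alpha,B)\in\cC(\varphi)$ in polynomial time, by
following Definition~\ref{conditions} with one binary choice at each operator.
Some nonempty team fulfils $(\alpha,B)$ if and only if $\alpha$ and all the
formulas in $\alpha\land B$ are separately satisfiable: take the disjoint union
of their models. This can be checked in polynomial space, and
$\mathrm{NPSPACE}=\mathrm{PSPACE}$.
\end{proof}

\section{Lower bounds for the translations}\label{lower}

We now show that each construct is expensive to remove, even if the other two are
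available. For inclusion atoms this is the lower bound of Hella and Stumpf
\cite{hs}, and their example works equally well in the presence of $\sop$.

\begin{proposition}\label{hsbound}
If $\varphi\in\ML(\nop,\sop)$ is equivalent to
$p_1\ldots p_n\subseteq q_1\ldots q_n$, then $\occ(\varphi)\geq2^n$.
\end{proposition}

\begin{proof}
Read $\bar p$ and $\bar q$ as numbers modulo $2^n$, and let $T$ contain, for each
$j$, one node with $(\bar p,\bar q)=(j,j+1)$. The atom holds in $T$ and in no
other nonempty subteam of $T$. Let $T$ fulfil $(\alpha,B)\in\cC(\varphi)$.
Choosing a node for each member of $B$, or any one node if $B=\emptyset$, gives a
nonempty subteam that fulfils $(\alpha,B)$. Thus
$2^n\leq\max\{\occ(\varphi),1\}$.
\end{proof}

\subsection{Tests}

The other lower bounds all use formulas of the following kind. Informally, one or
two \emph{pointer nodes} name a \emph{data node}, and the formula tests that this
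data node is absent from the team. For $m\geq2$ let $J=\{1,\ldots,m\}$, and let
$\cF$ be the family of subsets of $J$ with $\lfloor m/2\rfloor$ elements. Put
\[
N_m=|\cF|=\binom{m}{\lfloor m/2\rfloor}\geq\frac{2^m}{m+1}.
\]

\begin{definition}
A formula $\delta$ is an \emph{$m$-test} if there is a Kripke model with pairwise
distinct nodes $s_Y$ $(Y\subseteq J)$ and $a_X$ $(X\in\cF)$ for which the
following holds. Write $A=\{a_X\mid X\in\cF\}$ and $A_X=A\setminus\{a_X\}$.
Whenever $X\in\cF$ and $P=\{s_Y,s_Z\}$ with $Y\cup Z=X$, possibly with $Y=Z$,
\begin{enumerate}
\item[(T1)] $P\cup A_X\models\delta$;
\item[(T2)] no subteam of $P\cup A$ that contains $a_X$ satisfies $\delta$.
\end{enumerate}
\end{definition}

The operators give tests of size linear in $m$, and inclusion atoms give tests of
size logarithmic in $m$. This difference is the source of the second exponential.

\begin{lemma}\label{tests}
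\begin{enumerate}[(a)]
\item For $m\geq2$, the formula $\delta_m=\bigvee_{j=1}^m(p_j\land\nop q_j)$ is
an $m$-test. So is the equivalent formula with $\sop$ in place of $\nop$.
\item For $n\geq2$, the formula
$\varepsilon_n=\Diamond(p_1\ldots p_n\subseteq q_1\ldots q_n)$ is a
$(2^n-1)$-test.
\end{enumerate}
\end{lemma}

\begin{proof}
We use that the members of $\cF$ are nonempty and that
$X\setminus X'\neq\emptyset$ for distinct $X,X'\in\cF$.

(a) Let $s_Y$ satisfy every $p_j$, and satisfy $q_j$ just when $j\in Y$. Let
$a_X$ satisfy no $q_j$, and satisfy $p_j$ just when $j\notin X$.

For (T1), assign to the $j$-th disjunct all nodes of $P\cup A_X$ satisfying $p_j$
if $j\in X$, and the empty team otherwise. For $j\in X$ this team includes $P$,
so it contains a node satisfying $q_j$. A node $a_{X'}$ with $X'\neq X$ is
covered by any $j\in X\setminus X'$. For (T2), the node $a_X$ can only be
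assigned to a disjunct with $j\notin X$, and for such $j$ no node of $P\cup A$
satisfies $q_j$.

(b) Let $m=2^n-1$, and read $\bar p$ and $\bar q$ as numbers in
$\{0,\ldots,m\}$. Take further nodes $b_j$ with $(\bar p,\bar q)=(j,j)$ for
$0\leq j\leq m$, and $e_j$ with $(\bar p,\bar q)=(j,0)$ for $j\in J$. Put
\[
R[s_Y]=\{b_j\mid j\in Y\cup\{0\}\},\qquad
R[a_X]=\{e_j\mid j\in J\setminus X\}.
\]
For (T1), let $S$ consist of the nodes in $R[P\cup A_X]$ whose $\bar p$-value
lies in $X\cup\{0\}$. Each node of $P$ has the successor $b_0\in S$, and
$a_{X'}\in A_X$ has the successor $e_j\in S$ for $j\in X\setminus X'$. The atom
holds in $S$, because $b_j\in S$ for all $j\in X\cup\{0\}$. For (T2), every
successor of $a_X$ has its $\bar p$-value in $J\setminus X$, whereas all
$\bar q$-values in $R[P\cup A]$ lie in $X\cup\{0\}$.
\end{proof}

In the next three theorems, $\delta$ is an $m$-test, and we work in a model
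witnessing this. For every $X\in\cF$ we add two new nodes $v_X$ and $w_X$ with
\[
R[v_X]=\{s_X\}\cup A_X,\qquad R[w_X]=\{s_X\}\cup A .
\]
By (T1) and (T2), $v_X\models\Box\delta$ and $w_X\not\models\Box\delta$.

\begin{definition}
A set $X\in\cF$ is \emph{visible} to $\varphi$ if $\varphi$ has a classical
subformula $\Diamond\alpha$ such that $a_X$ is the only node of $A$ satisfying
$\alpha$, or a classical subformula $\Box\alpha$ such that $a_X$ is the only node
of $A$ falsifying $\alpha$.
\end{definition}

Each classical subformula beginning with a modality makes at most one set
visible.

\begin{lemma}\label{invisible}
Suppose that $X$ is not visible to $\varphi$. Let $x$ and $y$ agree on all
proposition symbols, and let $R[x]=P\cup A_X$ and $R[y]=P\cup A$ for some set
$P$. Then $x\sim_\varphi y$.
\end{lemma}

\begin{proof}
If $x$ and $y$ disagree on a classical formula $\Diamond\alpha$, then $a_X$
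satisfies $\alpha$ and no node of $A_X$ does. The case of $\Box\alpha$ is dual.
So Lemma~\ref{agree}(b) applies.
\end{proof}

\subsection{Replacing the nonemptiness operator by atoms}

\begin{theorem}\label{thmA}
If $\delta$ is an $m$-test and $\varphi\in\MINC$ is equivalent to
$\nop\Box\delta$, then $\mo(\varphi)\geq N_m$.
\end{theorem}

\begin{proof}
Otherwise some $X\in\cF$ is not visible to $\varphi$. Put $v=v_X$ and $w=w_X$.
Then $v\sim_\varphi w$ by Lemma~\ref{invisible}, and $R[v]\subseteq R[w]$. We
show by induction on the subformulas $\psi$ of $\varphi$ that
$\{v,w\}\models\psi$ implies $w\models\psi$.
\begin{enumerate}[-]
\item For literals and inclusion atoms, use Lemma~\ref{agree}(a). Conjunction is
immediate.
\item If $\psi$ is a disjunction, then one disjunct is satisfied by a subteam
containing $w$. This subteam is $\{w\}$ or $\{v,w\}$. In either case $w$
satisfies that disjunct, and hence $\psi$.
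\item If $\psi=\Box\theta$, use $R[\{v,w\}]=R[w]$.
\item If $\psi=\Diamond\theta$ and $\{v,w\}[R]S$ with $S\models\theta$, then $S$
is a nonempty subset of $R[w]$. Thus $\{w\}[R]S$.
\end{enumerate}
Since $\{v,w\}\models\nop\Box\delta$ and $w\not\models\nop\Box\delta$, the case
$\psi=\varphi$ is a contradiction.
\end{proof}

\begin{remark}\label{otheratoms}
This proof does not use closure under unions. It applies to any atoms with
classical arguments that hold in the empty team and depend only on the set of
tuples of truth values that their arguments take in the team. Dependence,
independence, exclusion and anonymity atoms are of this kind. The induction also
passes through intuitionistic disjunction, which holds in a team if one of the
disjuncts does. So Theorem~\ref{thmA} remains true if $\varphi$ may use all of
these.
\end{remark}

\begin{corollary}\label{sharp}
Let $m,n\geq2$. The least size of a $\MINC$-formula equivalent to
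\begin{enumerate}[(a)]
\item $\nop\Box\delta_m$ is at least $2^m/(m+1)$ and at most $O(2^mm^3)$;
\item $\nop\Box\varepsilon_n$ is at least $2^{2^n-n-1}$ and at most
$2^{2^n+O(n)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem~\ref{thmA} and Lemma~\ref{tests}. The first
formula has $m+1$ operators and size $O(m)$. After applying \eqref{atom}, the
second has $2^n+1$ operators and size $O(n2^n)$. Now use Theorem~\ref{normal}.
\end{proof}

Part (a) shows that the base $2$ in Theorem~\ref{normal} is optimal for
translations into $\MINC$.

\subsection{Replacing the singular might operator}

A formula with $\nop$ can select $v_X$ from $\{v_X,w_X\}$, so this pair no longer
suffices. We use instead that two or more nodes $v_X$ together have the same
successors as the corresponding nodes $w_X$.

\begin{theorem}\label{thmB}
If $\delta$ is an $m$-test and $\varphi\in\ML(\inc,\nop)$ is equivalent to
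$\sop\Box\delta$, then $\mo(\varphi)\geq N_m$.
\end{theorem}

\begin{proof}
Assume $\mo(\varphi)<N_m$. Call an occurrence of a subformula of $\varphi$
\emph{outer} if it is neither in the scope of a modality nor inside an atom. For
an outer occurrence $\psi$, let $\cH(\psi)$ be the set of $X\in\cF$ such that
$v_X$ satisfies $\psi$ and every formula above $\psi$ in the syntax tree. Then
$\cH(\varphi)=\cF$, and by \eqref{single}
\begin{equation}\label{routes}
\cH(\psi\land\theta)=\cH(\psi)=\cH(\theta),\qquad
\cH(\psi\lor\theta)=\cH(\psi)\cup\cH(\theta),\qquad
\cH(\nop\theta)=\cH(\theta).
\end{equation}

Start with the family $\cG$ of sets in $\cF$ that are not visible to $\varphi$.
As long as there is an outer occurrence of a nonclassical formula $\Box\theta$
for which $\cG\cap\cH(\Box\theta)$ has exactly one element, delete this element
from $\cG$. Each such occurrence causes at most one deletion. The visible sets
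were charged to classical occurrences, so altogether at most $\mo(\varphi)$
members of $\cF$ are lost. Hence the final family $\cG$ is nonempty.

For an outer occurrence $\psi$, put
\[
S(\psi)=\{v_X\mid X\in\cG\cap\cH(\psi)\},\qquad
T(\psi)=\{w_X\mid X\in\cG\cap\cH(\psi)\}.
\]
By Proposition~\ref{closure}, $S(\psi)\models\psi$. We prove
$T(\psi)\models\psi$ by induction on $\psi$.
\begin{enumerate}[-]
\item If $\psi$ is classical or an inclusion atom, use Lemma~\ref{agree}(a). It
applies because $v_X\sim_\varphi w_X$ for $X\in\cG$ by Lemma~\ref{invisible}.
\item Let $\psi=\Diamond\theta$. Since $R[v_X]\subseteq R[w_X]$ for every $X$,
any team $U$ with $S(\psi)[R]U$ also has $T(\psi)[R]U$.
\item Let $\psi=\Box\theta$ be nonclassical. Then $\cG\cap\cH(\psi)$ is empty or
has at least two elements. As $A_X\cup A_{X'}=A$ for $X\neq X'$, we have
$R[S(\psi)]=R[T(\psi)]$ in both cases.
\item The remaining cases $\land$, $\lor$ and $\nop$ follow from \eqref{routes}
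and the induction hypothesis.
\end{enumerate}
Thus the nonempty team $T(\varphi)=\{w_X\mid X\in\cG\}$ satisfies $\varphi$. None
of its nodes satisfies $\Box\delta$, which contradicts
$\varphi\equiv\sop\Box\delta$.
\end{proof}

\subsection{Replacing the nonemptiness operator by both other constructs}

In Theorem~\ref{thmA} the subteam witnessing $\nop$ was a singleton, which $\sop$
can find. To defeat $\sop$, we split the pointer into two halves and construct a
witness with two nodes, each of which can use only one half. One further modal
level conceals from classical formulas which half this is.

\begin{theorem}\label{thmC}
Let $\delta$ be an $m$-test and $r$ a proposition symbol. If
$\varphi\in\ML(\inc,\sop)$ is equivalent to $\nop\Box(\neg r\lor\Box\delta)$,
then
\[
\mo(\varphi)\geq\frac{2^{m/2}}{4(m+1)} .
\]
\end{theorem}

\begin{proof}
Assume that $\mo(\varphi)$ is smaller. Partition $J$ into sets $J_1$ and $J_2$ of
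sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Let $\cP$ consist of the empty
set and all singletons $\{s_Y\}$ with $Y\subseteq J_1$ or $Y\subseteq J_2$. Then
$|\cP|=2^{|J_1|}+2^{|J_2|}\leq3\cdot2^{m/2}$.

Call $X\in\cF$ \emph{critical} if there are a subformula $\Box\theta$ of
$\varphi$ and a set $P\in\cP$ such that $P\cup A_X\models\theta$ but
$P\cup A\not\models\theta$. For fixed $\theta$ and $P$ there is at most one such
$X$, by closure under unions. Thus the number of sets that are visible or
critical is at most
\[
\mo(\varphi)(1+|\cP|)\leq4\cdot2^{m/2}\mo(\varphi)<N_m .
\]
Fix a set $X$ that is neither. Put $P_0=\emptyset$ and $P_i=\{s_{X\cap J_i}\}$
for $i=1,2$.

Add a set $C=\{c_0,c_1,c_2,d_0,d_1,d_2\}$ of new nodes with
\[
R[c_i]=P_i\cup A_X,\qquad R[d_i]=P_i\cup A\qquad(i=0,1,2),
\]
and make $r$ true at $c_0$ and $d_0$. Define $h\colon C\to C$ by
$h(c_i)=h(d_i)=d_i$. Then add five more nodes $v_1,v_2,w_1,w_2,w$ with
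\[
R[v_i]=\{c_0,c_i,d_1,d_2\},\qquad R[w_i]=R[v_i]\cup\{d_0\}\quad(i=1,2),
\qquad R[w]=C .
\]
By Lemma~\ref{invisible}, $x\sim_\varphi h(x)$ for all $x\in C$. The map $h$
sends the successor set of each of the last five nodes onto $\{d_0,d_1,d_2\}$.
So these five nodes are $\sim_\varphi$-equivalent by Lemma~\ref{agree}(b).

The successors of $\{v_1,v_2\}$ split into $\{d_1,d_2\}$, which satisfies
$\neg r$, and $\{c_0,c_1,c_2\}$, which satisfies $\Box\delta$ by (T1). Therefore
\begin{equation}\label{good}
\{w,v_1,v_2\}\models\varphi .
\end{equation}
Now let $T=\{w,w_1,w_2\}$. Every nonempty subteam of $T$ has $d_0$ among its
successors. This node satisfies $r$, and by (T2) no subteam of $C$ containing it
satisfies $\Box\delta$. Therefore
\begin{equation}\label{bad}
T\not\models\varphi .
\end{equation}
We derive a contradiction through three claims. Each is proved by induction on
the subformulas $\psi$ of $\varphi$. In each of them, literals and inclusion
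atoms are covered by Lemma~\ref{agree}(a), and conjunction is immediate.

\medskip\noindent
\emph{Claim 1. If $S\subseteq C$ does not contain both $c_1$ and $c_2$, and
$S\models\psi$, then $h[S]\models\psi$.}

The restriction on $S$ passes to subteams, and $h$ preserves unions and
singletons. This settles $\lor$ and $\sop$. For $\Diamond$, note that $S[R]U$
implies $h[S][R]U$, because $R[x]\subseteq R[h(x)]$ for all $x\in C$. Let
$\psi=\Box\theta$. If $S$ is empty or contains some $d_i$, then $R[S]=R[h[S]]$.
Otherwise $S$ is a nonempty subset of $\{c_0,c_1\}$ or of $\{c_0,c_2\}$. Then
$R[S]=P\cup A_X$ and $R[h[S]]=P\cup A$ for some $P\in\cP$, and the claim holds
because $X$ is not critical.

\medskip\noindent
\emph{Claim 2. For $i=1,2$, if $v_i\models\psi$, then $w_i\models\psi$.}

The cases $\lor$ and $\sop$ follow from \eqref{single}, and the case $\Diamond$
from $R[v_i]\subseteq R[w_i]$. If $v_i\models\Box\theta$, then
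$R[v_i]\models\theta$, and so $h[R[v_i]]\models\theta$ by Claim~1. The union of
these two teams is $R[w_i]$. Hence $w_i\models\Box\theta$.

\medskip\noindent
\emph{Claim 3. If $w\in S\subseteq\{w,v_1,v_2\}$ and $S\models\psi$, then
$T\models\psi$.}
\begin{enumerate}[-]
\item If $\psi$ is a disjunction, then a subteam of $S$ containing $w$ satisfies
one of the disjuncts. By the induction hypothesis $T$ satisfies this disjunct,
and hence $\psi$.
\item If $\psi=\sop\theta$, then one of $w,v_1,v_2$ satisfies $\theta$. By
Claim~2, so does one of $w,w_1,w_2$.
\item If $\psi=\Box\theta$, use $R[S]=C=R[T]$.
\item If $\psi=\Diamond\theta$, then some nonempty $U\subseteq C$ satisfies
$\theta$. If $U$ is $\{c_1\}$ or $\{c_2\}$, replace it by $h[U]$, using Claim~1.
Now $U$ intersects each of $R[w]=C$, $R[w_1]=C\setminus\{c_2\}$ and
$R[w_2]=C\setminus\{c_1\}$. Thus $T[R]U$.
\end{enumerate}
Claim~3 and \eqref{good} give $T\models\varphi$, contrary to \eqref{bad}.
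\end{proof}

\subsection{The classification}

We can now match the lower bounds with the translations of
Section~\ref{upper}.

\begin{theorem}\label{main}
Let $\Sigma$ and $\Gamma$ be nonempty subsets of $\{\inc,\nop,\sop\}$.
\begin{enumerate}[(a)]
\item If $\Sigma\subseteq\Gamma$, then $\cost_{\Sigma,\Gamma}(n)\leq n$.
\item If $\Sigma$ contains $\inc$, and $\Sigma\setminus\Gamma$ contains $\nop$ or
$\sop$, then $\cost_{\Sigma,\Gamma}(n)=2^{2^{\Theta(n)}}$.
\item In all other cases, $\cost_{\Sigma,\Gamma}(n)=2^{\Theta(n)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is trivial. Suppose next that $\Sigma\setminus\Gamma$ contains an
operator, and fix one. For an $m$-test $\delta\in\ML(\Sigma)$, let $\delta^*$ be
$\sop\Box\delta$ if this operator is $\sop$, and
$\nop\Box(\neg r\lor\Box\delta)$ if it is $\nop$. Then $\delta^*$ belongs to
$\ML(\Sigma)$ and has size $|\delta|+O(1)$. By Theorem~\ref{thmB} or
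Theorem~\ref{thmC}, every equivalent formula of $\ML(\Gamma)$ has size
$2^{\Omega(m)}$.

If $\Sigma$ contains $\inc$, take $\delta=\varepsilon_n$. It has size $O(n)$, and
$m=2^n-1$, so the cost is $2^{2^{\Omega(n)}}$. For the upper bound, first remove
the atoms by \eqref{atom}, obtaining size $2^{O(n)}$, and then apply
Theorem~\ref{normal}. This proves (b).

If $\Sigma$ does not contain $\inc$, take $\delta=\delta_m$, written with an
operator from $\Sigma$. It has size $O(m)$, so the cost is $2^{\Omega(n)}$.
Theorem~\ref{normal} gives the upper bound $2^{O(n)}$.

The only case left is $\Sigma\setminus\Gamma=\{\inc\}$. The lower bound is then
Proposition~\ref{hsbound}. Since $\Gamma$ is nonempty, it contains an operator,
and \eqref{atom}, written with this operator, gives the upper bound.
\end{proof}

\begin{corollary}
All six translations between $\MINC$, $\ML(\nop)$ and $\ML(\sop)$ have cost
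$2^{\Theta(n)}$. So does the translation from each of these logics to the
combination of the other two.
\end{corollary}

\section{Nonempty disjunction and formulas without modalities}

Hella and Stumpf \cite{hs} discuss one more construct with the same expressive
power, which they attribute to R\"onnholm. The \emph{nonempty disjunction}
$\varphi\nedis\psi$ holds in the empty team and in every union of two nonempty
teams satisfying $\varphi$ and $\psi$, respectively. They observe that
\begin{equation}\label{ned}
\nop\varphi\equiv\varphi\nedis\top,\qquad
\varphi\nedis\psi\equiv(\varphi\lor\psi)\land\nop\varphi\land\nop\psi .
\end{equation}
In particular, Proposition~\ref{closure} extends to formulas with $\nedis$.
Iterating the second equivalence takes exponential size. To do better, we treat a
whole branch of the syntax tree at once and distinguish cases by the last point
of the branch at which the team is nonempty.

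Let $\varphi\in\ML(\nedis)$ have size $n$. Let
$\varphi=\varphi_0,\varphi_1,\ldots,\varphi_d$ be a branch from the root to a
literal that always moves to a largest immediate subformula, as in the heavy path
decomposition of Sleator and Tarjan \cite{st}. If $\varphi_i$ has a binary main
connective, call its other immediate subformula $\sigma_i$. Then
$|\sigma_i|\leq n/2$. By commutativity we may write $\sigma_i$ on the left.

For $0\leq i\leq t\leq d$ we define formulas $\lambda_i^t$ and $\mu_i^t$. Let
$\lambda_d^d=\mu_d^d=\varphi_d$. For $t<d$, let $\lambda_t^t=\mu_t^t$ be
$\sigma_t$ if $\varphi_t=\sigma_t\lor\varphi_{t+1}$, let it be $\Box\bot$ if
$\varphi_t=\Box\varphi_{t+1}$, and let it be $\bot$ otherwise. For $i<t$ use the
following table.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|l|l}
\varphi_i & \lambda_i^t & \mu_i^t\\ \hline
\sigma_i\land\varphi_{i+1} & \sigma_i\land\lambda_{i+1}^t
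  & \lambda_i^t\land\nop\mu_{i+1}^t\\
\sigma_i\lor\varphi_{i+1} & \sigma_i\lor\lambda_{i+1}^t
  & \lambda_i^t\land\nop\mu_{i+1}^t\\
\sigma_i\nedis\varphi_{i+1} & (\sigma_i\lor\lambda_{i+1}^t)\land\nop\sigma_i
  & \lambda_i^t\land\nop\mu_{i+1}^t\\
\Diamond\varphi_{i+1} & \Diamond\lambda_{i+1}^t
  & \lambda_i^t\land\nop\Diamond\mu_{i+1}^t\\
\Box\varphi_{i+1} & \Box\lambda_{i+1}^t
  & \lambda_i^t\land\nop\Diamond\mu_{i+1}^t
\end{array}
\]

\begin{lemma}\label{path}
A nonempty team satisfies $\varphi_i$ if and only if it satisfies $\mu_i^t$ for
some $t\geq i$. Consequently $\varphi\equiv\bigvee_{t=0}^d\mu_0^t$.
\end{lemma}

\begin{proof}
We first note:
\begin{equation}\label{absorb}
\text{if }S\models\lambda_i^t\text{ and }\emptyset\neq S'\models\mu_i^t,
\text{ then }S\cup S'\models\mu_i^t .
\end{equation}
Indeed, $S\cup S'\models\lambda_i^t$ by closure under unions, and a formula
beginning with $\nop$ passes from a nonempty team to all larger teams.

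We use downward induction on $i$. The case $i=d$ is trivial, so let $i<d$ and
$T\neq\emptyset$.

Assume $T\models\varphi_i$, and let $S\models\varphi_{i+1}$ be a team provided by
the semantic clause for $\varphi_i$. If $S=\emptyset$, then the main connective
is $\lor$ or $\Box$, and $T\models\mu_i^i$. Otherwise $S\models\mu_{i+1}^t$ for
some $t>i$. Then $S\models\lambda_{i+1}^t$, and so $T\models\lambda_i^t$. The
second conjunct of $\mu_i^t$ is witnessed by $S$ in the binary cases. In the
modal cases it is witnessed by the set of nodes of $T$ that have a successor
in $S$.

Assume conversely that $T\models\mu_i^t$. If $t=i$, then $T\models\varphi_i$
because the empty team satisfies $\varphi_{i+1}$. Let $t>i$. The first conjunct
provides a team $S\models\lambda_{i+1}^t$ such that
\begin{enumerate}[-]
\item $S=T\models\sigma_i$ in the case of $\land$;
\item $T=U\cup S$ for some $U\models\sigma_i$ in the cases of $\lor$ and
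$\nedis$, where for $\nedis$ we can make $U$ nonempty by $\nop\sigma_i$ and
closure under unions;
\item $T[R]S$ in the case of $\Diamond$, and $S=R[T]$ in the case of $\Box$.
\end{enumerate}
The second conjunct provides a nonempty team $S'\models\mu_{i+1}^t$, contained in
$T$ in the binary cases and in $R[T]$ in the modal cases. So the listed property
of $S$ also holds for $S\cup S'$. This team is nonempty, and it satisfies
$\varphi_{i+1}$ by \eqref{absorb} and the induction hypothesis. Hence
$T\models\varphi_i$.

The last assertion follows by Proposition~\ref{closure}.
\end{proof}

\begin{theorem}\label{nedis}
Every formula of $\ML(\nedis)$ of size $n$ is equivalent to a formula of
$\ML(\nop)$ of size $n^{O(\log n)}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{path} and translate the formulas $\sigma_i$ recursively. Let
$f(n)$ be the largest resulting size for inputs of size at most $n$. Each
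$\lambda_i^t$ contains at most two copies of each $\sigma_j$, so its translation
has size $O(nf(\lfloor n/2\rfloor))$. Each $\mu_0^t$ is built from one copy of
each of $\lambda_0^t,\ldots,\lambda_t^t$ and $O(n)$ further symbols, and there
are at most $n$ values of $t$. Thus $f(n)\leq O(n^3)f(\lfloor n/2\rfloor)$ for
$n\geq2$, which gives the bound.
\end{proof}

In the absence of modalities, the nested operators in $\mu_0^t$ describe a
decreasing chain of nonempty teams. It is then enough to single out one node of
the last team by a classical formula. We do this by linear hashing, as in the
isolation technique of Valiant and Vazirani \cite{vv}.

\begin{lemma}\label{isolate}
For $n\geq2$ there is a set $D_n$ of $O(n^3)$ propositional formulas in
$p_1,\ldots,p_n$, each of size $O(n^3)$, with the following property. If $U$ is a
set of at most $n$ assignments and $u\in U$, then some $\gamma\in D_n$ is true
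under $u$ and under no other member of $U$.
\end{lemma}

\begin{proof}
Let $\ell=\lceil\log_2 2n\rceil$. For a fixed pair $(U,u)$, a uniformly random
linear map $H\colon\mathbb F_2^n\to\mathbb F_2^\ell$ identifies $u$ with another
member of $U$ with probability at most $n2^{-\ell}\leq1/2$. There are at most
$2^{n^2}$ pairs. By the union bound, some list of $n^2+1$ maps therefore contains
a suitable map for every pair. Let $D_n$ consist of the statements $H\bar p=c$
for $H$ in this list and $c\in\mathbb F_2^\ell$. Each is a conjunction of $\ell$
parity conditions, and a parity condition has a formula of size $O(n^2)$.
\end{proof}

\begin{theorem}\label{prop}
Every formula of $\ML(\nop,\sop)$ or of $\ML(\nedis)$ that has size $n$ and
contains no modality is equivalent to a formula of $\MINC$ of size
$n^{O(\log n)}$ in which all inclusion atoms are unary.
\end{theorem}

\begin{proof}
In a formula of $\ML(\nop,\sop)$ without modalities, the operators in the scope
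of $\sop$ can be erased by \eqref{single}. Then $\sop$ has only classical
arguments and can be replaced by $\nop$. By \eqref{ned} it therefore suffices to
consider $\varphi\in\ML(\nedis)$ of size $n\geq2$, with symbols among
$p_1,\ldots,p_n$. The truth of formulas without modalities depends only on the
assignments that occur in a team, so we regard teams as sets of assignments.

Every team satisfying $\varphi$ is a union of teams with at most $n$ elements
that satisfy $\varphi$. To see this, extend Definition~\ref{conditions} by giving
$\psi\nedis\psi'$ the conditions
\[
(\bot,\emptyset)\quad\text{and}\quad
\big(\alpha\lor\alpha',\ \{\alpha,\alpha'\}\cup(\alpha\land B)
\cup(\alpha'\land B')\big).
\]
Lemma~\ref{cond}(a) still holds, by the argument for $\lor$. As $\varphi$ has at
most $(n-1)/2$ binary connectives, the second component of each of its conditions
has at most $n-1$ members. In a team fulfilling a condition, any element together
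with one witness for each of these members forms a subteam that fulfils it too.

For $\gamma\in D_n$ and $i<t\leq d$, define
\[
\nu_t^{t,\gamma}=\lambda_t^t,\qquad
\nu_i^{t,\gamma}=\lambda_i^t\land(\neg\gamma\lor\nu_{i+1}^{t,\gamma}),
\]
the first equation also for $t=0$. We claim that
\begin{equation}\label{hashed}
\varphi\equiv\bigvee_{t=0}^d\ \bigvee_{\gamma\in D_n}
\big(\nu_0^{t,\gamma}\land(\top\subseteq\gamma)\big).
\end{equation}
A team that satisfies $\nu_i^{t,\gamma}$ and has an element satisfying $\gamma$
also satisfies $\mu_i^t$. This follows by downward induction on $i$, since that
element must lie in the part satisfying $\nu_{i+1}^{t,\gamma}$. By
Lemma~\ref{path}, each disjunct in \eqref{hashed} entails $\varphi$, and so does
the disjunction.

Conversely, let $T\models\varphi$. The right-hand side of \eqref{hashed} is
closed under unions, so we may assume $1\leq|T|\leq n$. By Lemma~\ref{path},
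$T\models\mu_0^t$ for some $t$. Hence there are teams
$T=T_0\supseteq\cdots\supseteq T_t\neq\emptyset$ with $T_i\models\lambda_i^t$.
Choose $u\in T_t$ and a formula $\gamma\in D_n$ that is true under $u$ and under
no other member of $T$. Then $T_i\setminus T_{i+1}\models\neg\gamma$ for all
$i<t$, so $T_i\models\nu_i^{t,\gamma}$ by downward induction. Also
$T\models\top\subseteq\gamma$. This proves \eqref{hashed}.

The right-hand side of \eqref{hashed} has size $n^{O(1)}$. What remains to be
translated are the copies of $\sigma_i$ and of
$\nop\sigma_i\equiv\sigma_i\nedis\top$, which have size at most $n/2+2$. For
$n\geq8$ this is at most $3n/4$, and we proceed recursively. Smaller formulas are
translated by \eqref{ned} and Theorem~\ref{normal}. The recursion has
$O(\log n)$ levels, each contributing a factor $n^{O(1)}$.
\end{proof}

\section{Concluding remarks}

Inclusion atoms, the nonemptiness operator and the singular might operator define
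the same classes of teams, but none of them can be simulated in subexponential
size by the other two. Of the 49 translations between the logics that they
generate, 19 are inclusions of languages, 19 are exponential and 11 are doubly
exponential. The nonempty disjunction and the nonemptiness operator, on the other
hand, differ at most quasi-polynomially in succinctness.

We have no superpolynomial lower bounds to set against Theorems~\ref{nedis}
and~\ref{prop}, so these two translations may be improvable to polynomial size.
There is also a gap concerning modal depth. The exponential lower bound from
$\ML(\nop)$ to $\MINC$ holds at modal depth one, and by Theorem~\ref{prop} it
fails at depth zero. Our lower bound from $\ML(\nop)$ to $\ML(\sop)$ uses depth
two. Do the formulas of $\ML(\nop)$ of modal depth one have translations of
subexponential size into $\ML(\sop)$?

\end{document}
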